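# Minimax Limits of Testing the Exclusion Restriction on Unknown Non-Compliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a violation of the exclusion restriction can be detected when non-compliers must be located through smoothness over time, as proposed by Casini, McCloskey, Rolla and Pala (2025). A binary instrument is switched on at $n$ equally spaced dates, the treatment response is monotone, and errors are independent across these dates. The first stage and the instrument's direct effect have Hölder smoothness $s\ge 1/2$, and the treatment effect has smoothness $r\ge0$. The Hölder norms and the fourth moments have a known bound. First, we show that the minimax separation rate is $n^{-2s/(4s+1)}$ if $r>s/(4s+1)$, and $n^{-(s+r)/(2s+1)}$ up to logarithms otherwise. The lower bound holds even for a constant direct effect and a strong full sample first stage, where known non-compliers would give $n^{-1/2}$. Second, tests that select dates from the treatment data and then average their outcomes cannot improve on $(n\log n)^{-s/(2s+1)}$. They therefore lose a power of $n$ whenever $r>0$. Finally, in one fixed smooth design, the $t$-test on estimated non-compliers rejects a true exclusion restriction with probability tending to one, if its rolling windows have length at most $n^{1-\vartheta}$ for some $\vartheta>0$ and its standard error is of order $n^{-1/2}$.

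**JEL Classification:** C12, C14, C26, C32.

## 1 Introduction

An instrument that does not move the treatment should not move the outcome. This observation underlies the zero-first-stage test of the exclusion restriction [see, e.g., Bound and Jaeger (2000), Slichter (2014), van Kippersluis and Rietveld (2018) and Masten and Poirier (2021)]. The test needs a group of non-compliers, and in the framework of Imbens and Angrist (1994) complier status is latent. Casini, McCloskey, Rolla and Pala (2025), henceforth CMRP, argue that time series supply such a group. If mean potential treatments change gradually, local comparisons reveal the dates at which the instrument has no effect on the treatment. CMRP then apply a two-sample $t$-test to the outcomes at those dates.

We ask how well any method can test the exclusion restriction from this information. The difficulty is that a smooth first stage can be positive and yet too small to be told apart from zero. The ordinary treatment effect at such dates then looks like a direct effect of the instrument. We obtain three results.

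The first is the minimax separation rate. Suppose there are $n$ equally spaced announcements, with errors that are independent across announcements. Let the nonnegative first stage and the direct effect lie in known Hölder balls of order $s\ge1/2$, and the treatment effect in one of order $r\ge0$. Then the smallest uniformly detectable direct effect on non-compliers is of order
$$
n^{-\min\left\{\frac{2s}{4s+1},\ \frac{s+r}{2s+1}\right\}} .
$$
This is exact up to constants for $r>s/(4s+1)$, and up to logarithms otherwise. The lower bound uses only constant direct effects, which known non-compliers would reveal at rate $n^{-1/2}$. The upper bound covers all direct effects in the Hölder ball. Since $s/(4s+1)<1/4$, no smoothness of the treatment effect beyond order $1/4$ improves the rate.

The second result is that discarding the compliers is costly. Consider any test that chooses nonnegative weights from the treatment data and sees the announcement outcomes only through their weighted average. It cannot uniformly detect direct effects of smaller order than $(n\log n)^{-s/(2s+1)}$, even if the treatment effect is constant. With $s=r=1$, the exponent for constant direct effects is $1/2$ when non-compliers are known, $2/5$ for the best test, and at most $1/3$ after selection. Our test gains by using nearby compliers to remove the treatment effect from dates whose status is in doubt.

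The third result concerns size. We give one infinitely smooth design, with a single spell of non-compliers, in which the $t$-statistic on estimated non-compliers diverges under the null. This holds for rolling windows of length at most $n^{1-\vartheta}$ and standard errors of order $n^{-1/2}$. It does not contradict Proposition 2.3 of CMRP, which concerns the true non-compliers.

The closest statistical work deals with one noisy signal. The exponent $2s/(4s+1)$ is Ingster's rate for detecting a smooth function [cf. Ingster and Suslina (2003)]. Here it arises for a scalar parameter, and the relevant smoothness is that of the first stage. Juditsky and Nemirovski (2002) show that testing positivity is about as hard as estimation. Carpentier, Delattre, Roquain and Verzelen (2021) find the rates for estimating a baseline level from observations of which an unknown subset is shifted upward. Our case $r=0$ is analogous to these two problems, and we borrow the moment matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Kotekal and Kundu (2023) obtain a testing rate governed by two smoothness indices in a different problem. To our knowledge, the rate above and the test that attains it are new. Our question also differs from those of Kitagawa (2015), who tests distributional inequalities implied by instrument validity, and Kennedy, Balakrishnan and G'Sell (2020), who classify compliers from covariates.

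Section 2 sets out the model. Sections 3 and 4 give the lower bound and the optimal test. Section 5 studies tests based on estimated non-compliers, and Section 6 closes with open questions. All proofs are in the Appendix.

## 2 Statistical Framework

### 2.1 Conditions

There are $T=n\ell$ dates, where $\ell\ge2$ is a fixed integer. The instrument $Z_t$ equals one at the announcement dates $t=\ell,2\ell,\dots,n\ell$ and zero at the remaining control dates. Potential treatments are $D_t(z)$ and potential outcomes are $Y_t(d,z)$. We observe $D_t=D_t(Z_t)$ and $Y_t=Y_t(D_t,Z_t)$.

**Assumption 2.1.** *(Monotonicity and mean effects) $D_t(1)\ge D_t(0)$. There are functions $\mu_D,\mu_Y,\beta,\gamma$ and $f\ge0$ on $[0,1]$ such that, with $x=t/T$,*
$$
\begin{aligned}
&\mathbb E D_t(0)=\mu_D(x),\qquad \mathbb E Y_t(D_t(0),0)=\mu_Y(x),\qquad \mathbb E[D_t(1)-D_t(0)]=f(x),\\
&\mathbb E[Y_t(D_t(1),1)-Y_t(D_t(0),1)]=\beta(x)f(x),\qquad \mathbb E[Y_t(D_t(0),1)-Y_t(D_t(0),0)]=\gamma(x).
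\end{aligned}
$$

Thus $f$ is the first stage, $\beta$ is the local average treatment effect (LATE) at a given date, and $\gamma$ is the direct effect. The reduced form is $\gamma+\beta f$. Date $t$ is a non-complier exactly when $t/T$ belongs to $N=\{x:f(x)=0\}$. We write $|N|$ for its Lebesgue measure.

For $s>0$ and $k=\lceil s\rceil-1$, let
$$
\|g\|_s=\max_{j\le k}\sup|g^{(j)}|+\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{s-k}},
$$
and let $\|g\|_0=\sup|g|$. Fix $s\ge1/2$, $r\ge0$ and $M\ge2$.

**Assumption 2.2.** *(Smoothness) The norms $\|f\|_s$, $\|\gamma\|_s$, $\|\beta\|_r$, $\|\mu_D\|_{1/2}$ and $\|\mu_Y\|_{1/2}$ are at most $M$.*

Define the changes on announcement dates by $X_i=D_{i\ell}-D_{i\ell-1}$ and $W_i=Y_{i\ell}-Y_{i\ell-1}$.

**Assumption 2.3.** *(Errors) The pairs $(X_i,W_i)$, $i=1,\dots,n$, are independent, and each coordinate has fourth central moment at most $M^4$.*

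Assumption 2.3 allows unknown and time-varying heteroskedasticity and endogeneity. It also allows serial dependence of finite range that does not link the pairs from different announcements. Let $\mathcal P_n$ be the class of designs that satisfy Assumptions 2.1–2.3. Our negative results use only the following subclass, so they carry over to any larger model.

**Example 2.1.** A *Gaussian design* has
$$
D_t(z)=zf(t/T)+e_t,\qquad Y_t(d,z)=\beta(t/T)(d-e_t)+\gamma(t/T)z+v_t,
$$
with $(e_t,v_t)$ i.i.d. $\mathcal N(0,I_2)$. Control dates are pure noise. At announcement $i$ we observe $f(i/n)$ and $(\gamma+\beta f)(i/n)$ with independent standard normal errors. These designs satisfy the independence, monotonicity and deterministic complier status conditions of CMRP, and their mean potential treatments are continuous in rescaled time.

### 2.2 The Testing Problem

The exclusion restriction implies $H_0:\gamma\equiv0$. We measure a violation by
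$$
\Delta=\Big(\int_N\gamma(x)^2\,dx\Big)^{1/2}.
$$
CMRP target the mean of $\gamma$ over $N$. By the Cauchy–Schwarz inequality, $\Delta$ is at least $|N|^{1/2}$ times the absolute value of this mean.

Some bound on $\beta$ is indispensable. The Gaussian designs $(f,\beta,\gamma)$ and $(f+a,(\gamma+\beta f)/(f+a),0)$ are within $a\sqrt n$ in total variation for every $a>0$. Without a bound, therefore, no test has power above its size against any Gaussian design.

The rates in our results are
$$
\rho_{1,n}=n^{-\frac{2s}{4s+1}},\qquad \rho_{2,n}=\Big(\frac{\log n}{n}\Big)^{\frac{s+r}{2s+1}},
$$
$$
\rho_n=\max\{\rho_{1,n},\rho_{2,n}\},\qquad \underline\rho_n=\max\{\rho_{1,n},\ \rho_{2,n}(\log n)^{-5/2}\}.
$$
If $r>s/(4s+1)$, then $\underline\rho_n=\rho_n=\rho_{1,n}$ for large $n$.

## 3 Lower Bound on Detectable Direct Effects

Let $\mathcal G_n(\gamma_0;\pi,c)$ be the set of Gaussian designs in $\mathcal P_n$ with $\gamma\equiv\gamma_0$, $|N|\ge\pi$ and $\int_0^1 f\ge c$. In these designs the direct effect is constant, non-compliers are plentiful, and the instrument is strong in the full sample.

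**Theorem 3.1.** *Fix $\pi\in(0,1/2)$ and $\eta\in(0,1)$. There are $c>0$ and $K_0$ such that the following hold for all large $n$.*

*(i) If $0<\gamma_0\le c\underline\rho_n$, every test $\varphi$ satisfies*
$$
\inf_{\mathcal G_n(\gamma_0;\pi,c)}\mathbb E\varphi\ \le\ \sup_{\mathcal G_n(0;\pi,c)}\mathbb E\varphi+\eta .\tag{3.1}
$$

*(ii) Let $K$ be an integer with $K_0\le K\le n^{2/(4s+1)}$. If $0<\gamma_0\le cK^{1/4}n^{-1/2}$, then (3.1) holds with both classes restricted to designs in which $N$ is a union of at most $K$ intervals.*

Theorem 3.1 shows that locating non-compliers by smoothness is a poor substitute for knowing them. By part (ii), the rate $n^{-1/2}$ is lost as soon as the number of non-complier spells is allowed to diverge.

The two terms of $\underline\rho_n$ have different sources. For the first, let $f$ switch rapidly between zero and a small positive level. A positive treatment effect with no direct effect then has the same average reduced form as a negative treatment effect with a positive direct effect. The two cases differ in the sign of the covariance between the first stage and the reduced form, and this sign cannot be learned below the scale $\rho_{1,n}$. For the second, a first stage of size $n^{-s/(2s+1)}$ can hide in spells of length $n^{-1/(2s+1)}$. Over such a spell $\beta$ can move by $n^{-r/(2s+1)}$, and the product of these two magnitudes can pass for a direct effect.

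The same designs limit attempts to correct the LATE for a failure of exclusion.

**Corollary 3.1.** *In the setting of Theorem 3.1 there is $c'>0$ with the following property for large $n$. Any estimator of $\int\beta f/\int f$ errs by at least $c'\underline\rho_n$, with probability at least $(1-\eta)/2$, at some design in $\mathcal G_n(0;\pi,c)\cup\mathcal G_n(c\underline\rho_n;\pi,c)$.*

## 4 A Rate-Optimal Test

### 4.1 Construction of the Test

Divide the announcements into five folds according to $i\bmod 5$. For a dyadic interval $I=(a2^{-j},(a+1)2^{-j}]\subseteq(0,1]$, let $X_I^k$ and $W_I^k$ be the averages of $X_i$ and $W_i$ over the members of fold $k\in\{0,\dots,4\}$ with $i/n\in I$.

Let $H$ and $h$ be the largest powers of $1/2$ that do not exceed $(\log n/n)^{1/(2s+1)}$ and $n^{-2/(4s+1)}$, respectively. Then $h/H\to0$ at a polynomial rate. Dyadic intervals of length $H$ are *cells*, and those of length $h$ are *blocks*. Let $\mathcal D$ be the set of dyadic intervals of length at least $H$, and put
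$$
\tau_I=\Lambda\sqrt{\frac{\log n}{n|I|}},
$$
where $\Lambda\ge M$ is a sufficiently large universal multiple of $M$. The procedure has three parts.

(a) Reject $H_0$ at once if $|W_J^0|>MX_J^0+(M+1)\tau_J$ for some $J\in\mathcal D$.

(b) Call $J\in\mathcal D$ *strong* if $X_J^0>3\tau_J$. A *window* is a maximal member of $\mathcal D$ that contains no strong interval, itself included. If $I\ne(0,1]$ is a window, its dyadic parent contains a strong interval. Choose one by any fixed rule and call it the *anchor* of $I$.

(c) For each block $B$ in a window with anchor $J$, compute
$$
R_B=\frac{X_J^1W_B^2-W_J^1X_B^2}{X_J^0},\qquad R_B^*=\frac{X_J^3W_B^4-W_J^3X_B^4}{X_J^0},
$$
where the superscripts on $X$ and $W$ are fold labels. If the window is $(0,1]$, set $R_B=W_B^2$ and $R_B^*=W_B^4$. Summing over all blocks in windows, define
$$
U=h\sum_BR_BR_B^*,\qquad \widehat v=h\Big(\sum_B(R_BR_B^*)^2\Big)^{1/2}.
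$$

Part (b) is a stopping rule of Calderón–Zygmund type. It enlarges an interval until it meets dates that are clearly compliers. Part (c) uses those dates to cancel the local treatment effect, and it cross-multiplies in the manner of Anderson and Rubin (1949) to avoid the bias of a ratio. The cancellation is accurate at every scale. In a short window $\beta$ varies little, and in a long window the first stage is small on average.

### 4.2 Size and Power

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, and fix $\alpha\in(0,1/2)$ and $\eta\in(0,1)$. There are constants $C_0$ and $C_1$, depending only on $(s,r,M,\alpha,\eta)$, such that the following hold.*

*(i) Reject in part (a) or when $U>C_0\rho_n^2$. For large $n$, this test has level $\alpha$ over $\{\gamma\equiv0\}\subset\mathcal P_n$. Its power is at least $1-\eta$ at every design in $\mathcal P_n$ with $\Delta\ge C_1\rho_n$.*

*(ii) Suppose also that $r>s/(4s+1)$ and that the covariance matrices of $(X_i,W_i)$ have eigenvalues at least $1/M$. Reject in part (a) or when $U>z_{1-\alpha}\widehat v$, where $z_{1-\alpha}$ is the standard normal quantile. The null rejection probability is at most $\alpha+o(1)$ uniformly, and it tends to $\alpha$ uniformly over null designs with $|N|>0$. For large $n$, the power is at least $1-\eta$ whenever $\Delta\ge C_1\rho_{1,n}$.*

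The alternatives in Theorem 3.1 have $\Delta\ge\sqrt\pi\,\gamma_0$. Hence, when $\alpha+\eta<1$, the minimax separation lies between constant multiples of $\underline\rho_n$ and $\rho_n$. These coincide if $r>s/(4s+1)$ and otherwise differ by at most a factor $(\log n)^{5/2}$. The test in part (ii) does not use the value of $r$.

## 5 Tests Based on Estimated Non-Compliers

### 5.1 The Cost of Selection

Let $\mathcal O$ consist of all treatments and all control date outcomes. A *selection test* is a possibly randomized function of $\mathcal O$ and of one average $\sum_iw_iY_{i\ell}$, where the weights $w_i\ge0$ sum to one and are functions of $\mathcal O$. This class covers any rule that labels non-compliers from the treatment path and then compares mean outcomes, with any bias correction and any critical value computed from $\mathcal O$.

**Theorem 5.1.** *Fix $\pi\in(0,1/2)$ and let $0<\gamma_n=o((n\log n)^{-s/(2s+1)})$. Let $\mathcal C_n(\gamma_0)$ be the set of Gaussian designs in $\mathcal P_n$ with constant $\beta$, $|N|\ge\pi$ and $\gamma\equiv\gamma_0$. Every sequence of selection tests satisfies*
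$$
\inf_{\mathcal C_n(\gamma_n)}\mathbb E\varphi_n\le\sup_{\mathcal C_n(0)}\mathbb E\varphi_n+o(1).
$$

For every $r>0$, the rate $\rho_n$ is smaller than $(n\log n)^{-s/(2s+1)}$ by a power of $n$. A better classifier of compliers therefore cannot close the gap with Theorem 4.1.

### 5.2 Size of the Two-Sample $t$-Test

Fix $\vartheta\in(0,1)$. For $t/T\in[1/4,3/4]$, let $d_t$ be an average of the treatment over announcement dates minus an average over control dates. Both sets of dates are nonempty, nonrandom and within $n^{1-\vartheta}$ of $t$. Consider any labeling that depends only on the treatments and declares such a $t$ a non-complier whenever $d_t\le0$. The one-sided rolling window tests in Section 7.4 of CMRP have this property when their windows obey the length restriction. Let $\overline Y_P$ and $\overline Y_C$ be the mean outcomes over the announcement dates and the control dates labeled as non-compliers.

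**Proposition 5.1.** *Consider the Gaussian design with $\beta\equiv1$, $\gamma\equiv0$, $f=0$ on $[0,1/2]$ and $f(x)=c_0\exp\{-1/(x-1/2)\}$ on $(1/2,1]$, where $c_0>0$. For any labeling as above, $\sqrt n(\overline Y_P-\overline Y_C)\to\infty$ in probability. Hence a two-sided $t$-test whose standard error is $O_{\mathbb P}(n^{-1/2})$ rejects with probability tending to one.*

The design does not change with $n$, and it belongs to $\mathcal P_n$ if $c_0$ is small. The proof shows that a vanishing fraction of mislabeled dates is enough to create a bias that dominates the standard error.

## 6 Conclusions

Smoothness over time makes the exclusion restriction uniformly testable, given a bound on the treatment effect, but only at a nonparametric rate. We have found the exponent of this rate for all $s\ge1/2$ and $r\ge0$. When $r>0$, it cannot be attained by selecting non-compliers and averaging their outcomes.

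A logarithmic gap remains for $r\le s/(4s+1)$. Our test requires known $s$ and $M$, a regular calendar, and independence across announcements. Its guarantees are asymptotic, and we make no claim about its performance in small samples.

## References

Anderson, T. W., and H. Rubin (1949): "Estimation of the Parameters of a Single Equation in a Complete System of Stochastic Equations," *Annals of Mathematical Statistics*, 20, 46–63.

Arias-Castro, E., B. Pelletier, and V. Saligrama (2018): "Remember the Curse of Dimensionality: The Case of Goodness-of-Fit Testing in Arbitrary Dimension," *Journal of Nonparametric Statistics*, 30, 448–471.

Bound, J., and D. A. Jaeger (2000): "Do Compulsory School Attendance Laws Alone Explain the Association between Quarter of Birth and Earnings?" *Research in Labor Economics*, 19, 83–108.

Cai, T. T., and M. G. Low (2011): "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *Annals of Statistics*, 39, 1012–1041.

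Carpentier, A., S. Delattre, E. Roquain, and N. Verzelen (2021): "Estimating Minimum Effect with Outlier Selection," *Annals of Statistics*, 49, 272–294.

Casini, A., A. McCloskey, L. Rolla, and R. Pala (2025): "Dynamic Local Average Treatment Effects in Time Series," arXiv:2509.12985.

Imbens, G. W., and J. D. Angrist (1994): "Identification and Estimation of Local Average Treatment Effects," *Econometrica*, 62, 467–475.

Ingster, Y. I., and I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer.

Juditsky, A., and A. Nemirovski (2002): "On Nonparametric Tests of Positivity/Monotonicity/Convexity," *Annals of Statistics*, 30, 498–527.

Kennedy, E. H., S. Balakrishnan, and M. G'Sell (2020): "Sharp Instruments for Classifying Compliers and Generalizing Causal Effects," *Annals of Statistics*, 48, 2008–2030.

Kitagawa, T. (2015): "A Test for Instrument Validity," *Econometrica*, 83, 2043–2063.

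Kotekal, S., and S. Kundu (2023): "Optimal Heteroskedasticity Testing in Nonparametric Regression," arXiv:2310.12424.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Masten, M. A., and A. Poirier (2021): "Salvaging Falsified Instrumental Variable Models," *Econometrica*, 89, 1449–1469.

Nagaev, S. V. (1979): "Large Deviations of Sums of Independent Random Variables," *Annals of Probability*, 7, 745–789.

Slichter, D. (2014): "Testing Instrument Validity and Identification with Invalid Instruments," working paper, University of Rochester.

van Kippersluis, H., and C. A. Rietveld (2018): "Beyond Plausibly Exogenous," *Econometrics Journal*, 21, 316–331.

## Appendix A: Mathematical Proofs

Throughout, $n$ is large. The constants $c$ and $C$ may change from line to line, and they depend only on the fixed parameters of the statement being proved. Unsubscripted norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

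### A.1 Preliminary Lemmas

Given $\pi<1/2$, fix $\kappa\in(0,1/4)$ with $(1-\kappa)(1-2\kappa)(1-3\kappa)>2\pi$. Let $\phi$ be the convolution of $\mathbf 1_{[0,1]}$ with a smooth density that is positive exactly on $(-\kappa,\kappa)$. For a width $\omega\in[2/n,1]$, put $\phi_j(x)=\phi(x/\omega-j)$.

These functions sum to one over $j\in\mathbb Z$. Each $\phi_j$ is positive exactly on $((j-\kappa)\omega,(j+1+\kappa)\omega)$ and equals one on its *plateau* $[(j+\kappa)\omega,(j+1-\kappa)\omega]$. At most two are nonzero at any point, so
$$
\Big\|\sum_jc_j\phi_j\Big\|_s\le C\omega^{-s}\max_j|c_j|.\tag{A.1}
$$

**Lemma A.1.** *Let $\Phi=(\phi_j(i/n))_{i,j}$, with $j$ in a finite set, and let $\sigma^2=1/(2n\omega)$. Then $\|\Phi\|_{\rm op}\le1/\sigma$. If $G\sim\mathcal N(y,\sigma^2I)$ and $\xi\sim\mathcal N(0,I_n-\sigma^2\Phi\Phi^\top)$ are independent, then $\Phi G+\xi\sim\mathcal N(\Phi y,I_n)$.*

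*Proof.* The entries of $\Phi$ are nonnegative. Its row sums are at most $1$ and its column sums are at most $(1+2\kappa)n\omega+1\le2n\omega$. The squared operator norm is at most the product of these bounds. The second claim follows. $\square$

**Lemma A.2.** *Let $L=\lceil\log n\rceil$ and $u_*=\kappa/(4L^2)$. There are probability measures $\nu_{1}$ on $[u_*,1]$ and $\nu_{-1}$ on $\{0\}\cup[u_*,1]$, with $\nu_{-1}(\{0\})\ge1-\kappa$, that have the following property. If $b^2\le e^{-5}\log n$, the laws of $bu+\mathcal N(0,1)$ under $u\sim\nu_1$ and $u\sim\nu_{-1}$ are within $n^{-2}$ in total variation.*

*Proof.* Let $P$ be a polynomial of degree at most $L$. Markov's inequality for polynomials states that $\sup_{[0,1]}|P'|\le2L^2\sup_{[0,1]}|P|$. So the oscillation of $P$ on $[0,u_*]$ is at most $(\kappa/2)\sup_{[0,1]}|P|$. This gives $\sup_{[0,1]}|P|\le2\sup_{[u_*,1]}|P|$, and then $|P(u_*)-P(0)|\le\kappa\sup_{[u_*,1]}|P|$.

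By the Hahn–Banach and Riesz theorems, $P(u_*)-P(0)=\int P\,d(m_+-m_-)$ for all such $P$, where $m_\pm$ are positive measures on $[u_*,1]$ of combined mass at most $\kappa$. Add a unit mass at $u_*$ to $m_-$ and a unit mass at $0$ to $m_+$. The resulting measures have the same moments of orders $0,\dots,L$. Normalizing them gives $\nu_1$ and $\nu_{-1}$.

The density of $bu+\mathcal N(0,1)$ relative to $\mathcal N(0,1)$ has Hermite expansion $\sum_mb^m\mathbb E(u^m)\mathrm{He}_m/m!$. The squared $L^2$ distance between the two densities is therefore at most
$$
\sum_{m>L}\frac{b^{2m}}{m!}\le\sum_{m>L}\Big(\frac{eb^2}{m}\Big)^m\le\sum_{m>L}e^{-4m}\le n^{-4}.\qquad\square
$$

Write $g_I=|I|^{-1}\int_Ig$, and fix an integer $p\ge0$ with $2^p\ge s$. Part (i) of the next lemma is the standard reason why histogram tests work for $s>1$ [cf. Arias-Castro, Pelletier and Saligrama (2018)].

**Lemma A.3.** *Let $\|g\|_s\le M$ and let $Q\subseteq[0,1]$ be an interval.*

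*(i) If $Q_1,\dots,Q_{2^p}$ divide $Q$ into equal intervals, then $\sup_Q|g|\le C(\max_j|g_{Q_j}|+|Q|^s)$.*

*(ii) If $g$ vanishes on a subset of $Q$ of positive measure, then $\sup_Q|g|\le M|Q|^s$.*

*Proof.* On $Q$, the function $g$ is within $M|Q|^s$ of its Taylor polynomial of degree $\lceil s\rceil-1<2^p$ about any point of the closure of $Q$. A polynomial of this degree with mean zero on every $Q_j$ has $2^p$ roots, so it vanishes. Part (i) follows from the equivalence of norms on polynomials, after rescaling $Q$ to unit length. For (ii), expand about an accumulation point of the zeros, where the Taylor polynomial must be zero. $\square$

**Lemma A.4.** *The following hold uniformly over $\mathcal P_n$ and over folds $k$.*

*(i) For each dyadic $I$ with $|I|\ge h$ there is $\beta_I^k\in[\inf_I\beta,\sup_I\beta]$ such that*
$$
\mathbb EX_I^k=f_I+O(n^{-1/2}),\qquad \mathbb EW_I^k=\gamma_I+\beta_I^kf_I+O(n^{-1/2}).
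$$
*Both variances are at most $C/(n|I|)$.*

*(ii) Let $\mathcal E_k$ be the event that $|X_J^k-f_J|\le\tau_J$ and $|W_J^k-\gamma_J-\beta_J^kf_J|\le\tau_J$ for all $J\in\mathcal D$. Then $\mathbb P(\mathcal E_k)\to1$.*

*Proof.* (i) We have $\mathbb EX_i=f(i/n)+O(n^{-1/2})$ and $\mathbb EW_i=(\gamma+\beta f)(i/n)+O(n^{-1/2})$. Since $nh\to\infty$, the fold has $m\asymp n|I|$ points in $I$. If $I$ is divided into $m$ equal parts, the $j$th point is within $O(1/n)$ of every point of the $j$th part. Both $f$ and $\gamma$ are Hölder of order $1/2$, so their fold averages are within $O(n^{-1/2})$ of $f_I$ and $\gamma_I$. Because $f\ge0$, the fold average of $\beta f$ equals that of $f$ times a number in $[\inf_I\beta,\sup_I\beta]$. The variance bound follows from independence.

(ii) We use the Fuk–Nagaev inequality [Nagaev (1979, Corollary 1.8)]. For independent centered $\xi_i$ and $y>0$, it gives, with universal constants,
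$$
\mathbb P\Big(\Big|\sum\xi_i\Big|\ge y\Big)\le Cy^{-4}\sum\mathbb E\xi_i^4+2\exp\Big(-\frac{cy^2}{\sum\mathbb E\xi_i^2}\Big).
$$
The errors in (i) are below $\tau_J/2$. Take $y=m\tau_J/2$. If $\Lambda/M$ is large, each inequality in $\mathcal E_k$ fails with probability at most $C/(nH\log^2n)+2/n$. There are at most $4/H$ inequalities, and $nH^2\ge(\log n)/4$ because $s\ge1/2$. The union bound tends to zero. $\square$

### A.2 Proofs of the Results of Section 3

#### A.2.1 Proof of Theorem 3.1

Put $\delta=\gamma_0/2$. For an integer $K$, let $\omega=(1-3\kappa)/(K+2)$ and
$$
\zeta=\sum_{j=1}^K\varepsilon_j\phi_j,
$$
where the $\varepsilon_j$ are independent fair signs. Then $|\zeta|\le1$, and $\zeta=0$ on $[1-3\kappa,1]$. We construct random functions $f\ge0$ and $\beta_*$ such that
$$
\beta_*f=\delta(1+\zeta).\tag{A.2}
$$
The null prior draws the Gaussian design $(f,\beta_*,0)$. The alternative prior draws $(f,-\beta_*,2\delta)$. Their reduced forms are $\delta(1+\zeta)$ and $\delta(1-\zeta)$.

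In both constructions below, $f$ vanishes on each of the $K$ plateaus independently, with probability at least $(1-\kappa)/2$. By the choice of $\kappa$ and the law of large numbers, $\mathbb P(|N|<\pi)\le\eta/4$ for $K\ge K_0$. Conditioning the priors on $|N|\ge\pi$ moves each mixture distribution by at most $\eta/4$ in total variation. It therefore suffices to verify the norm bounds, to check $\int f\ge c$, and to show that the unconditioned mixtures are within $\eta/2$. Fix an odd integer $q>\max(s,r)$.

**First construction.** Let $K_0\le K\le n^{2/(4s+1)}$ and $\delta\le c_1K^{1/4}n^{-1/2}$. Let $\chi:[0,1]\to[-1,1]$ be smooth, equal to $-1$ on $[0,1-3\kappa]$ and equal to $1$ on $[1-\kappa,1]$. Define
$$
\psi=c_0\big(\sqrt{\chi^{2q}+y^{2q}}+\chi^q\big),\qquad \beta_*=c_0\big(\sqrt{\chi^{2q}+y^{2q}}-\chi^q\big),\qquad f=\psi(1+\zeta),
$$
where $y\in(0,1]$ solves $c_0^2y^{2q}=\delta$. Then $\psi>0$ and $\psi\beta_*=\delta$, so (A.2) holds.

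The function $(z,y)\mapsto\sqrt{z^{2q}+y^{2q}}$ is smooth away from the origin and homogeneous of degree $q$. Its derivatives of order at most $q$ are thus bounded on $[-1,1]\times(0,1]$. Hence a small $c_0$ gives $\|\psi\|_s\le M/2$ and $\|\beta_*\|_r\le M$ for every $y\in(0,1]$.

On $[1-\kappa,1]$ we have $f\ge2c_0$, so $\int f\ge2c_0\kappa$. On $[0,1-3\kappa]$ we have $\beta_*\ge2c_0$, and $\psi$ equals a constant $\psi_0\le\delta/(2c_0)$. Thus $f=\psi+\psi_0\zeta$. By (A.1),
$$
\|\psi_0\zeta\|_s\le C\delta K^s\le Cc_1\le M/2
$$
for small $c_1$. The set $N=\{\zeta=-1\}$ has one interval for each run of negative signs, so it has at most $K$ intervals.

By Lemma A.1, the data can be generated, by the same rule under both priors, from $K$ independent pairs
$$
\varepsilon_jv_\pm+\mathcal N(0,I_2),\qquad v_\pm=(\psi_0,\pm\delta)/\sigma .
$$
The plus sign corresponds to the null. Here $\|v_\pm\|^2\le Cn\delta^2/K\le Cc_1^2K^{-1/2}$. For either sign, the chi-squared divergence of the $K$ pairs from pure noise is
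$$
\cosh^K(\|v_\pm\|^2)-1\le\exp(K\|v_\pm\|^4/2)-1\le\exp(Cc_1^4)-1 .
$$
For small $c_1$ the two mixtures are therefore within $\eta/2$. This proves (ii). Taking $K=\lfloor n^{2/(4s+1)}\rfloor$ proves (3.1) for $\gamma_0\le c\rho_{1,n}$, which is (i) when $r>s/(4s+1)$.

**Second construction.** Now let $r\le s/(4s+1)$, so that $r<1/4$. Take
$$
K=\lfloor(n/\log n)^{1/(2s+1)}\rfloor,\qquad a=c_2\omega^s,\qquad \delta\le c_3a\omega^ru_*^{1+r}.
$$
The last bound is at least $c\rho_{2,n}(\log n)^{-5/2}$. Given the signs, draw $u_j\sim\nu_{\varepsilon_j}$ independently. With $\bar\phi=1-\sum_{j=1}^K\phi_j$, put
$$
f(x)=a\Big(\bar\phi(x)+\sum_{j=1}^Ku_j\phi_j(x)\Big)+c_2(x-1+3\kappa)_+^q .
$$
For small $c_2$, (A.1) gives $\|f\|_s\le M$. The last term gives $\int f\ge c$.

Note that $1+\zeta=\bar\phi+\sum_j(1+\varepsilon_j)\phi_j$, and that $u_j=0$ implies $\varepsilon_j=-1$. So $1+\zeta$ vanishes wherever $f$ does. Set $\beta_*=\delta(1+\zeta)/f$ on $\{f>0\}$. Then (A.2) holds however $\beta_*$ is extended to $N$.

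We next bound $\beta_*$. On $[0,1-3\kappa]$ it is locally constant except on the overlaps $[(j-\kappa)\omega,(j+\kappa)\omega]$, $1\le j\le K+1$. On an overlap it has the form
$$
\frac\delta a\cdot\frac{m\Theta+\tilde m(1-\Theta)}{u\Theta+\tilde u(1-\Theta)},
$$
where $m,\tilde m\in\{0,1,2\}$, $u,\tilde u\in\{0\}\cup[u_*,1]$, $0\le\Theta\le1$ and $|\Theta'|\le C/\omega$.

- If $u$ and $\tilde u$ are both positive, this expression is at most $2\delta/(au_*)$, and its slope is at most $C\delta/(au_*^2\omega)$.
- If exactly one of them is zero, so is the matching numerator coefficient. The expression is then a constant that obeys the same bound.
- Each component of $N$ has length at least $\omega/2$. We extend $\beta_*$ across it by linear interpolation, with slope at most $C\delta/(au_*\omega)$.
- On $[1-3\kappa,1]$ we have $\beta_*=\delta/(a+c_2(x-1+3\kappa)^q)\le\delta/a$. The slope is at most $C(\delta/a)a^{-1/q}\le C\delta/(a\omega)$, since $q>s$.

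Thus $\beta_*$ is continuous, takes values in $[0,2\delta/(au_*)]$, and has Lipschitz constant at most $C\delta/(au_*^2\omega)$. Use the Lipschitz bound for points closer than $u_*\omega$ and the uniform bound for other points. This gives
$$
\|\beta_*\|_r\le\frac{C\delta}{au_*}(u_*\omega)^{-r}\le Cc_3\le M
$$
for small $c_3$.

It remains to compare the mixtures. Let $\tilde\varepsilon=\varepsilon$ under the null and $\tilde\varepsilon=-\varepsilon$ under the alternative. Under both priors, $\tilde\varepsilon$ is a vector of fair signs and the reduced form is $\delta(1+\sum_j\tilde\varepsilon_j\phi_j)$. Given $\tilde\varepsilon$, the outcomes therefore have the same law under both priors and are independent of the treatments.

By Lemma A.1, the treatments can be generated from the independent variables $(a/\sigma)u_j+\mathcal N(0,1)$. Here $u_j\sim\nu_{\tilde\varepsilon_j}$ under the null and $u_j\sim\nu_{-\tilde\varepsilon_j}$ under the alternative. For small $c_2$,
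$$
(a/\sigma)^2=2c_2^2n\omega^{2s+1}\le e^{-5}\log n.
$$
Lemma A.2 bounds the total variation distance by $Kn^{-2}\to0$. Together with the first construction, this proves (i). $\square$

#### A.2.2 Proof of Corollary 3.1

Take $\gamma_0=c\underline\rho_n$. By (A.2), $\int\beta_*f\ge3\kappa\delta$, while $\int f\le M$. The parameter is therefore at least $3\kappa\delta/M$ under the null prior and at most $-3\kappa\delta/M$ under the alternative prior. The conditioned mixtures are within $\eta$ in total variation. So under one of them, the estimator fails to have the correct sign with probability at least $(1-\eta)/2$. $\square$

### A.3 Proof of Theorem 4.1

Under $H_0$, on $\mathcal E_0$ we have $|W_J^0|\le Mf_J+\tau_J\le MX_J^0+(M+1)\tau_J$, so part (a) does not reject. For both size and power it therefore suffices to condition on a value of fold 0 for which $\mathcal E_0$ holds and part (a) does not reject. All moments below are conditional on this value. The windows are then fixed and disjoint.

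Let $\lambda\le1$ be the total length of the windows, and put
$$
A=\Lambda\sqrt{\frac{\log n}{nH}},\qquad \bar r=\min(r,1/4),\qquad b_n=AH^{\bar r}.
$$
Then $MH^s\le A\le CH^s$ and $b_n\le C\rho_n$. If $r>s/(4s+1)$, then $b_n=o(\rho_{1,n})$. Also
$$
b_n^2\ge A^2H^{1/2}=A\Lambda\sqrt{\log n/n}\ge1/n.\tag{A.3}
$$

**Step 1: windows and anchors.** Let $Q$ be a cell with $|Q\cap N|>0$. Lemma A.3(ii) gives $f_Q\le MH^s\le\tau_Q$. So $Q$ is not strong, and it lies in a window.

Let $I$ be a window. Neither $I$ nor any cell $Q\subseteq I$ is strong, so $f_I\le4\tau_I$ and $f_Q\le4A$. Since $f\ge0$, its mean on each of $2^p$ equal parts of $Q$ is at most $2^pf_Q$. Lemma A.3(i) then gives
$$
\sup_If\le CA,\qquad h\sum_{B\subseteq I}f_B^2\le\int_If^2\le CA\tau_I|I|.\tag{A.4}
$$

Let $J$ be the anchor of $I$. We have $X_J^0>3\tau_J$ and $|J|\le2|I|$. On $\mathcal E_0$ we also have $|\gamma_J|\le|W_J^0|+Mf_J+\tau_J$. Since part (a) did not reject, it follows that
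$$
\frac23\le\frac{f_J}{X_J^0}\le\frac43,\qquad \frac{|\gamma_J|}{X_J^0}\le C,\qquad \frac{n^{-1/2}}{X_J^0}\le C\sqrt{\frac{|I|}{\log n}}.\tag{A.5}
$$
By Lemma A.4(i), for $k\in\{1,3\}$ the ratios $X_J^k/X_J^0$ and $W_J^k/X_J^0$ have bounded means and variances at most $C/\log n$.

**Step 2: the signal.** For a block in a window with anchor $J$, put
$$
\theta_B=\frac{f_J\gamma_B-\gamma_Jf_B}{X_J^0}.
$$
If the window is $(0,1]$, put $\theta_B=\gamma_B$. By (A.5),
$$
|\gamma_B|\le C(|\theta_B|+f_B),\qquad|\theta_B|\le C(|\gamma_B|+f_B).\tag{A.6}
$$
Let $S_I^2=h\sum_{B\subseteq I}\theta_B^2$ and $S^2=\sum_IS_I^2$. Under $H_0$, $S=0$.

Let $Q$ be a dyadic interval of length $2^ph$ with $|Q\cap N|>0$. By Step 1 it lies in a window, and by Lemma A.3(ii) we have $f\le Ch^s$ on $Q$. Lemma A.3(i) and (A.6) give
$$
\int_Q\gamma^2\le Ch\sum_{B\subseteq Q}\theta_B^2+C|Q|h^{2s}.
$$
Summing over these $Q$ and using $h^s\le\rho_{1,n}$, we obtain
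$$
\Delta^2\le C(S^2+\rho_{1,n}^2).\tag{A.7}
$$

Next let $Q$ be any cell in a window. Lemma A.3(i), Jensen's inequality, (A.4) and (A.6) give
$$
\sup_Q\gamma^2\le C\Big(\frac hH\sum_{B\subseteq Q}\gamma_B^2+H^{2s}\Big)\le C\Big(\frac{S^2}H+A^2\Big).
$$
Since $nhA^2=\Lambda^2(h/H)\log n\to0$, another use of (A.6) yields
$$
\max_Bh\theta_B^2\le C\Big(\frac{S^2}{\log n}+\frac1n\Big).\tag{A.8}
$$

**Step 3: means.** Define the vectors $\mathbf R=(\sqrt hR_B)_B$ and $\boldsymbol\theta=(\sqrt h\theta_B)_B$, so that $\|\boldsymbol\theta\|=S$. Let $\mathbf m$ and $\Sigma$ be the mean and covariance of $\mathbf R$. Starred symbols refer to $R_B^*$ and obey the same bounds. The vectors $\mathbf R$ and $\mathbf R^*$ are independent, and $U=\mathbf R^\top\mathbf R^*$.

By independence of the folds and Lemma A.4(i),
$$
\mathbb ER_B-\theta_B=(\beta_B^2-\beta_J^1)\frac{f_Jf_B}{X_J^0}+O(n^{-1/2})\,\frac{f_J+|\gamma_J|+f_B+|\gamma_B|+n^{-1/2}}{X_J^0},
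$$
where the superscripts on $\beta$ are fold labels. Both $B$ and $J$ lie in the parent of $I$, so $|\beta_B^2-\beta_J^1|\le C|I|^{\bar r}$. With (A.5) and (A.6), this gives
$$
|\mathbb ER_B-\theta_B|\le C\Big(|I|^{\bar r}f_B+n^{-1/2}+\frac{|\theta_B|}{\sqrt{\log n}}\Big).
$$
The same bound is immediate when $I=(0,1]$. Since $\bar r\le1/4$, the product $\tau_I|I|^{2\bar r}$ is nonincreasing in $|I|$, so it is at most $AH^{2\bar r}$. Squaring and summing, and using (A.3) and (A.4), we obtain
$$
\|\mathbf m-\boldsymbol\theta\|^2\le C\Big(\lambda b_n^2+\frac{S^2}{\log n}\Big).\tag{A.9}
$$

**Step 4: covariances.** Let $\widetilde{\mathbf R}$ be the conditional mean of $\mathbf R$ given fold 1. Write $\Sigma=\Sigma_0+\Sigma_1$, where $\Sigma_1$ is the covariance of $\widetilde{\mathbf R}$ and $\Sigma_0$ is the expected conditional covariance. Given fold 1, different blocks are independent. So $\Sigma_0$ is diagonal, and by Step 1 its entries are at most $C/n$. Hence
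$$
\|\Sigma_0\|_F\le\frac{C}{n\sqrt h}\le C\rho_{1,n}^2.\tag{A.10}
$$

If the window is $(0,1]$, then $\Sigma_1=0$. Otherwise, the variance bounds in Step 1, together with (A.4) and (A.6), show that the diagonal block of $\Sigma_1$ for window $I$ has trace
$$
t_I\le\frac{Ch}{\log n}\sum_{B\subseteq I}\Big(\gamma_B^2+f_B^2+\frac1n\Big)\le\frac C{\log n}\big(S_I^2+A\tau_I|I|\big).
$$

Different windows may have overlapping anchors. To handle this, group the windows by length and by whether they are the left or the right half of their parent. There are at most $C\log n$ groups. Within a group the parents are disjoint, so the anchors are disjoint. The diagonal block $\Sigma_{1,g}$ for a group $g$ is therefore block diagonal across windows. Since $\sum_I\tau_I^2|I|^2=\Lambda^2\lambda\log n/n$,
$$
\|\Sigma_{1,g}\|_F\le\Big(\sum_{I\in g}t_I^2\Big)^{1/2}\le\frac C{\log n}\Big(\sum_{I\in g}S_I^2+A\sqrt{\frac{\lambda\log n}n}\Big).
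$$
Write $\Sigma_1=\Gamma\Gamma^\top$, and let $\Gamma_g$ hold the rows of group $g$. Then
$$
\|\Sigma_1\|_F=\Big\|\sum_g\Gamma_g^\top\Gamma_g\Big\|_F\le\sum_g\|\Sigma_{1,g}\|_F.
$$
Using (A.3), we conclude that
$$
\|\Sigma_1\|_F\le C\Big(\frac{S^2}{\log n}+\sqrt\lambda\,b_n^2\Big).\tag{A.11}
$$

**Step 5: part (i), and power in part (ii).** Put $\epsilon_n=C(\rho_n+S/\sqrt{\log n})$ with $C$ large. By (A.8)–(A.11),
$$
\|\mathbf m-\boldsymbol\theta\|\le\epsilon_n,\qquad\|\Sigma\|_F\le\epsilon_n^2,\qquad\max_B|\boldsymbol\theta_B|\le\epsilon_n.
$$
By independence,
$$
\mathbb EU=\mathbf m^\top\mathbf m^*,\qquad \operatorname{Var}U=\mathbf m^\top\Sigma^*\mathbf m+\mathbf m^{*\top}\Sigma\mathbf m^*+\operatorname{tr}(\Sigma\Sigma^*),\tag{A.12}
$$
and
$$
\mathbb E\widehat v^2=\sum_B(\mathbf m_B^2+\Sigma_{BB})(\mathbf m_B^{*2}+\Sigma^*_{BB})\le C\Big(\sum_B\boldsymbol\theta_B^4+\epsilon_n^4\Big).
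$$
These relations imply
$$
\mathbb E(U-S^2)^2+\mathbb E\widehat v^2\le C\epsilon_n^2(S+\epsilon_n)^2.\tag{A.13}
$$

Under $H_0$, (A.13) gives $\mathbb EU^2\le C\rho_n^4$. A large $C_0$ then makes $\mathbb P(U>C_0\rho_n^2)\le\alpha/2$. Since $\mathbb P(\mathcal E_0)\to1$, the test in (i) has level $\alpha$ for large $n$.

Suppose that $\Delta\ge C_1\rho_n$ with $C_1$ large. By (A.7), $S\ge cC_1\rho_n$. Hence $S^2/2\ge C_0\rho_n^2$ and $\epsilon_n/S\le C/C_1+o(1)$. By (A.13) and Markov's inequality,
$$
\mathbb P(U\le S^2/2)+\mathbb P(z_{1-\alpha}\widehat v\ge S^2/2)\le C(\epsilon_n/S)^2\le\eta/2 .
$$
This proves both power statements.

**Step 6: size in part (ii).** Assume $H_0$. If there are no windows, then $U=\widehat v=0$ and the test does not reject. By Step 1 this case cannot occur when $|N|>0$. Otherwise the number of blocks is $\lambda/h\ge H/h\to\infty$.

Condition further on folds 1 and 3, within the event $\mathcal E_1\cap\mathcal E_3$, whose probability tends to one. For $k\in\{1,3\}$ and every anchor, we then have $X_J^k/X_J^0\in[1/3,5/3]$ and $|W_J^k|/X_J^0\le C$. The variables $\sqrt{nh}R_B$ and $\sqrt{nh}R_B^*$ are now mutually independent. Their variances lie in $[c,C]$ by the eigenvalue condition, and their fourth central moments are bounded. By (A.4), their means are $O(\sqrt{nh}A)=o(1)$.

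The products $\xi_B=nhR_BR_B^*$ are therefore independent, with variances in $[c,C]$, bounded fourth moments and means that are uniformly $o(1)$. Lyapunov's theorem and Chebyshev's inequality give
$$
\frac{U-\widetilde{\mathbf R}^\top\widetilde{\mathbf R}^*}{\widehat v}=\frac{\sum_B(\xi_B-\mathbb E\xi_B)}{(\sum_B\xi_B^2)^{1/2}}\ \Rightarrow\ \mathcal N(0,1),
$$
where the expectations are conditional on folds 0, 1 and 3. They also give $\widehat v\ge cn^{-1}\sqrt{\lambda/h}\ge c\sqrt\lambda\,\rho_{1,n}^2$ with probability tending to one.

Finally, condition on fold 0 alone and apply (A.12) to $\widetilde{\mathbf R}$ and $\widetilde{\mathbf R}^*$. By (A.9) and (A.11) with $S=0$,
$$
\mathbb E(\widetilde{\mathbf R}^\top\widetilde{\mathbf R}^*)^2\le C\lambda b_n^4=o(\lambda\rho_{1,n}^4).
$$
Hence $U/\widehat v\Rightarrow\mathcal N(0,1)$. All bounds are uniform in the design and in the conditioning values, which proves the size statements. $\square$

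### A.4 Proofs of the Results of Section 5

#### A.4.1 Proof of Theorem 5.1

Let $K=\lceil(n\log n)^{1/(2s+1)}\rceil$, $\omega=1/K$ and $a=c_1\omega^s$. Put
$$
f=a\sum_{j=-1}^Ku_j\phi_j,
$$
where the $u_j$ are independent Bernoulli$(1/2)$ variables. These $\phi_j$ sum to one on $[0,1]$. Draw a constant $\beta$ uniformly from $[-1,1]$, independently of $u$. Set $\gamma\equiv0$ under the null and $\gamma\equiv\gamma_n$ under the alternative.

For small $c_1$ we have $\|f\|_s\le M$, and $\mathbb P(|N|\ge\pi)\to1$. It suffices to show that the total variation distance between the two laws of $(\mathcal O,\sum_iw_iY_{i\ell})$ tends to zero. Note that $\gamma_n=o(a)$ and $a^2/\sigma^2\le2c_1^2/\log n$.

By Lemma A.1, we can generate $\mathcal O$ from $G_j=au_j+\sigma\mathcal N(0,1)$ and independent noise. The law of $(G,\mathcal O,u)$ is the same under both hypotheses, and $\beta$ is independent of it. Given $(G,\mathcal O)$, the $u_j$ are independent with log-odds $aG_j/\sigma^2-a^2/(2\sigma^2)$. With probability tending to one, $\max_j|G_j|\le3\sigma\sqrt{\log n}$. On this event the log-odds are bounded, so $\mathbb P(u_j=1\mid G,\mathcal O)\ge p_0$ for all $j$ and a constant $p_0>0$.

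Let $F=\sum_iw_if(i/n)=a\sum_j(\Phi^\top w)_ju_j$. The entries of $\Phi^\top w$ are nonnegative and sum to one. Hence, on the same event,
$$
\mathbb E(F\mid G,\mathcal O)\ge p_0a,\qquad\operatorname{Var}(F\mid G,\mathcal O)\le a^2\|w\|^2/\sigma^2 .
$$

Given $(G,\mathcal O,u)$, the weighted outcome is $\gamma+\beta F+\|w\|\xi$, where $\xi$ is standard normal and independent of $\beta$. Shifting either the uniform or the normal component shows that the conditional total variation distance is at most
$$
\min\Big\{1,\ \frac{\gamma_n}{2F},\ \frac{\gamma_n}{\|w\|}\Big\}.
$$
If $\|w\|\ge a$, this is at most $\gamma_n/a$. If $\|w\|<a$, the conditional variance of $F$ is at most $Ca^2/\log n$. Then $F\ge p_0a/2$ with conditional probability at least $1-C/\log n$, in which case the distance is at most $\gamma_n/(p_0a)$. The expected distance therefore tends to zero. $\square$

#### A.4.2 Proof of Proposition 5.1

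Put
$$
y_n=\frac1{(1/2-\vartheta/4)\log n},\qquad y_n'=\frac1{(1/2-\vartheta/8)\log n}<y_n .
$$
Consider a date with $1/4\le t/T\le1/2+y_n$. The variable $d_t$ is normal, with variance at least $n^{\vartheta-1}/3$. Since $f$ is nondecreasing, its mean is at most
$$
f(1/2+y_n+n^{-\vartheta})\le Cn^{-1/2+\vartheta/4}.
$$
The ratio of the mean to the standard deviation is $O(n^{-\vartheta/4})$, so $\mathbb P(d_t\le0)\ge1/3$.

The variables $d_t$ and $d_{t'}$ are independent when $|t-t'|>2n^{1-\vartheta}$. Among any $m\ge cn/\log n$ such dates, the number with $d_t\le0$ therefore has mean at least $m/3$ and variance $O(mn^{1-\vartheta})=o(m^2)$. So, with probability tending to one, at least $m/4$ of them are labeled as non-compliers.

Apply this first to the announcement dates, and then to the control dates, with $t/T\in[1/4,1/2]$. Both labeled groups have at least $cn$ members with probability tending to one.

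Apply it next to the announcement dates with $t/T-1/2\in[y_n',y_n]$. There are at least $cn/\log n$ of these, and $f\ge c_0n^{-1/2+\vartheta/8}$ at each. Since $f\ge0$, the mean of $f$ over all labeled announcement dates is at least $cn^{-1/2+\vartheta/8}/\log n$ with probability tending to one.

The outcomes $Y_t=Z_tf(t/T)+v_t$ are independent of the treatments. Given the treatments, on the events above, $\sqrt n(\overline Y_P-\overline Y_C)$ has mean at least $cn^{\vartheta/8}/\log n$ and variance at most $C$. It therefore diverges in probability. $\square$
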